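\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\ensuremath{\forall\mathsf{Red{+}Res}}}
\newcommand{\RRNP}{\ensuremath{\forall\mathsf{Red{+}Res}^{\mathsf{NP}}}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Trap}{\mathtt{Trap}}
\newcommand{\Chain}{\mathtt{Chain}}
\newcommand{\Tower}{\mathtt{Tower}}

\title{Beyond the Core Procedure of CAQE:\\ Lower Bounds for Failed Assumptions and Refinement Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
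CAQE solves Quantified Boolean Formulas (QBF) by clausal abstraction. B\"ohm and Beyersdorff showed that its core procedure is exponentially weaker than the associated proof system \RR{}. They left open whether this system captures CAQE once failed assumptions are added. We show that it does not, even though we give CAQE its SAT calls for free.

Suppose that refinement clauses are kept across calls, as in the implementation. We construct QBFs of size $\mathcal{O}(n)$ with five quantifier blocks that have linear-size tree-like level-ordered Q-resolution refutations, but on which every run makes at least $2^n$ calls, even with restarts. Five blocks are necessary for this. The same formulas need only $\mathcal{O}(n)$ calls if refinement clauses are discarded after each call, while on other formulas discarding them is exponentially worse than keeping them.

We then allow arbitrary deletion policies. For runs that pass on exactly the unsatisfied clauses and use minimal sets of failed assumptions, we prove that no policy closes the gap. For every fixed number $m$ of $\exists\forall$ alternations, formulas with \RR{} refutations of $N$ steps can require $N^{m-o(1)}$ calls, and $2N^m$ calls always suffice. For unbounded alternation the gap is exponential. Finally, CAQE with failed assumptions and reuse becomes equivalent to \RR{} with an NP oracle if universal blocks may also drop unsatisfied clauses. Expansion refinement is not considered.
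\end{abstract}

\section{Introduction}

Solvers for Quantified Boolean Formulas (QBF) are commonly analysed by translating their runs into a proof system. Such a translation carries lower bounds from the proof system over to the solver. It leaves open whether the solver, given ideal choices, can match every short proof. For propositional clause learning this is the case: with restarts, and with all learned clauses kept, it simulates resolution~\cite{PD11,AFT11}. For QCDCL and Q-resolution it is not~\cite{Jan16,BB23}.

We study this question for clausal abstraction, the paradigm behind the solvers CAQE~\cite{RT15} and QESTO~\cite{JM15b}. CAQE has one level of recursion for each quantifier block. On each level a SAT solver proposes an assignment, and the clauses that remain unsatisfied are passed to the next level. If the proposal loses, a \emph{refinement clause} rules it out. Tentrup~\cite{Ten17} introduced the proof system \RR{} as the counterpart of these solvers and showed that it is equivalent to level-ordered Q-resolution.

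B\"ohm and Beyersdorff~\cite{BB26} recently gave an exact model of the core procedure of CAQE. With SAT calls counted as single steps, they proved that \RR{} simulates this procedure and is exponentially stronger \cite[Theorems~16 and~34]{BB26}. Their lower bound exploits that the core procedure blames \emph{all} unsatisfied clauses for a loss. The solver has two further features. With \emph{failed assumptions}, only a subset of the clauses that suffices for the loss is blamed. With \emph{reuse}, refinement clauses stay available in later calls for the same block. Failed assumptions already make the separating formulas of~\cite{BB26} easy. B\"ohm and Beyersdorff left the analysis of both features open, and in particular the question whether \RR{} captures CAQE with failed assumptions.

\begin{figure}[t]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners=3pt,align=center,inner sep=5pt,font=\small},lab/.style={font=\scriptsize,align=center}]
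\node[box] (top) at (0,2.3) {\RRNP{} $\equiv$ CAQE with reuse and clause dropping\\ (Theorem~\ref{thm:drop})};
\node[box] (l) at (-4.2,0) {CAQE without reuse\\ $\equiv$ tree-like \RRNP};
\node[box] (r) at (4.2,0) {CAQE with reuse};
\draw (top) -- node[lab,left=10pt] {Proposition~\ref{prop:chain}} (l);
\draw (top) -- node[lab,right=10pt] {Theorem~\ref{thm:trap}} (r);
\draw[dashed] (l) -- node[lab,above] {incomparable} (r);
\end{tikzpicture}
\caption{The simulation order on false QCNFs, with SAT calls counted as single steps. All versions of CAQE use failed assumptions. Along a solid line, the upper system simulates the lower one and is exponentially stronger.}
\label{fig:order}
\end{figure}

\paragraph{Our results.}
We answer this question in the negative, both with and without reuse (Figure~\ref{fig:order}). As in~\cite{BB26}, we do not count the work of the SAT solver (cf.~\cite{BHP20}). All versions of CAQE below use failed assumptions, and none uses the expansion refinement of~\cite{Ten17}.
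\begin{enumerate}
\item[(a)] We construct formulas $\Trap_n$ with five quantifier blocks on which every run with reuse makes at least $2^n$ calls (Theorem~\ref{thm:trap}). This holds for all answers of the SAT solver and in the presence of restarts. The formulas have linear-size refutations even in tree-like level-ordered Q-resolution, and CAQE refutes them with $\mathcal{O}(n)$ calls if reuse is switched off. With at most four blocks no such separation exists (Corollary~\ref{cor:upper}). Switching off reuse is exponentially harmful on other formulas, of unbounded alternation (Proposition~\ref{prop:chain}).

\item[(b)] This suggests keeping some refinement clauses and deleting others. Our second lower bound applies to every such policy, again with restarts. It concerns \emph{strict} runs, which pass on exactly the unsatisfied clauses and use inclusion-minimal sets of failed assumptions. If a formula with $m$ alternations from $\exists$ to $\forall$ has a \RR{} refutation with $N$ steps, then it has a strict run of size at most $2N^m$ without any reuse. We show that for fixed $m$ no policy beats $N^{m-o(1)}$ in the worst case, and that for unbounded $m$ the gap is exponential (Theorem~\ref{thm:tower} and Corollary~\ref{cor:tower}).

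\item[(c)] One further ability closes the gap. If universal blocks may withhold unsatisfied clauses from the next level, then the shortest run with reuse matches the shortest \RR{} refutation up to a factor of two, on all false QCNFs (Theorem~\ref{thm:drop}).
\end{enumerate}

Conceptually, reuse is harmful because a call ends as soon as the stored refinement clauses refute it. They may do so for a reason that is specific to the current outer assignment. A better reason may exist, but the solver can no longer descend to find it. Technically, we build two sets of refinement clauses that are both needed, while each of them blocks the completion of the other. For (b) we place such pairs on every level, so that relearning on one level forces much more relearning on the next.

\paragraph{Relation to earlier work.}
The translation of runs into \RR{} follows~\cite{Ten17} and \cite[Theorem~16]{BB26}. Our basic gadget is the equality formula of~\cite{BBH19} with its universal literals removed, and Proposition~\ref{prop:chain} adapts a formula of Janota and Marques-Silva~\cite{JM15a}. That mandatory inferences can keep a solver away from a short proof is known for unit propagation in QCDCL~\cite{BB23}. The subdivision of a run into nested time intervals in (b) is in the spirit of time--space trade-offs such as~\cite{BBI16}. Here, however, no bound on the memory is assumed: the formula itself forces the deletions.

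\paragraph{Organisation.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} defines the runs, and Section~\ref{sec:translate} relates them to \RR{}. Sections~\ref{sec:reuse} and~\ref{sec:deletion} contain the lower bounds of (a) and (b). Section~\ref{sec:drop} proves (c), and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\langle V\rangle$ for the set of assignments of a set $V$ of variables. For $b\in\{0,1\}$, the literal $(x\neq b)$ is $x$ if $b=0$ and $\bar x$ if $b=1$. For a clause $C$, the clause $C|_V$ consists of the literals of $C$ over $V$.

A \emph{QCNF} $\Phi$ consists of a set of non-tautological clauses, also denoted by $\Phi$, and a prefix
\[
\forall U_0\exists X_1\forall U_1\ldots\exists X_m\forall U_m\exists X_{m+1},
\]
in which only $U_0$ may be empty. We call $m$ the number of \emph{alternations}. For a set $S$ of clauses and a partial assignment $\alpha$ we put
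\[
S/\alpha:=\{C\in S:\ \alpha\text{ does not satisfy }C\}.
\]
The clauses are not shortened, so $S/\alpha\subseteq S$. A family $\R$ of clause sets \emph{covers $S$ on $X_j$} if for every $\alpha\in\langle X_j\rangle$ some member of $\R$ is a subset of $S/\alpha$. In this case $\R$ also covers every superset of $S$.

We state \RR{} with each resolution inference and the subsequent reduction merged into one step.

\begin{definition}[\RR, \cite{Ten17}]\label{def:rr}
For each $C\in\Phi$, the set $\{C\}$ is an \emph{$(m+1)$-line}, called an axiom. For $j\in[m+1]$, a \emph{step} derives from $j$-lines $P_1,\ldots,P_g$ the \emph{$(j-1)$-line} $P=P_1\cup\ldots\cup P_g$, provided that
\begin{enumerate}
\item[(i)] $\{P_1,\ldots,P_g\}$ covers $P$ on $X_j$, and
\item[(ii)] $P/\mu=P$ for some $\mu\in\langle U_{j-1}\rangle$.
\end{enumerate}
A \emph{refutation} is a derivation of a $0$-line. It is \emph{tree-like} if the result of each step is used at most once. For a false QCNF $\Phi$, let $N(\Phi)$ be the least number of steps of a refutation.
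\end{definition}

Condition (i) says that the CNF $\bigwedge_h\bigvee_{C\in P_h}C|_{X_j}$ is unsatisfiable. Condition (ii) says that $P$ has no complementary literals over $U_{j-1}$. In \RR{}, each step comes with a resolution refutation for (i), which counts towards the size. In \RRNP{} these refutations are not counted \cite[Definition~15]{BB26}. Hence the least size of a \RRNP{} refutation of a QCNF with $k$ clauses lies between $N(\Phi)$ and $2N(\Phi)+k$. Simulations are meant with respect to size, up to a polynomial in the sizes of the proof and the formula.

\begin{lemma}\label{lem:sound}
If $P$ is a $j$-line and $\gamma\in\langle X_{j+1}\cup\ldots\cup X_{m+1}\rangle$, then $P/\gamma\neq\emptyset$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. Axioms are non-empty. For $j\le m$, condition (i) gives a premise of $P$ in which no clause is satisfied by the $X_{j+1}$-part of $\gamma$. We apply the induction hypothesis to this premise.
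\end{proof}

\section{Formalising CAQE with failed assumptions and reuse}\label{sec:model}

A call for the block $X_j$ receives the set $S$ of clauses that still have to be satisfied. Its SAT solver has an auxiliary variable $b_C$ for each clause $C$, which indicates that $C$ is passed on. Assumptions activate the clauses $C|_{X_j}\vee b_C$ for $C\in S$. The solver also holds a refinement clause $\bigvee_{C\in K}\bar b_C$ for each set $K$ in some family $\R_j$. This query is unsatisfiable exactly if $\R_j$ covers $S$ on $X_j$. A set of failed assumptions is then a subset of $S$ that is still covered. This leads to the following description, in which covering by $\R_j$ always refers to $X_j$.

\begin{definition}[runs]\label{def:run}
The families $\R_1,\ldots,\R_m$ are initially empty, and $\R_{m+1}:=\{\{C\}:C\in\Phi\}$ is fixed. The procedure $\Ex_j(S)$, for $j\in[m+1]$, repeats the following.
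\begin{enumerate}
\item If $\R_j$ covers $S$, choose a set $K\subseteq S$ that is covered by $\R_j$ and return $(\mathrm{false},K)$.
\item Otherwise, if $j=m+1$, return true.
\item Otherwise choose $\alpha\in\langle X_j\rangle$ and a set $S'$ with $S/\alpha\subseteq S'\subseteq S$ that contains no member of $\R_j$ as a subset. Call $\All_j(S')$. If the result is true, return true. If it is $(\mathrm{false},K)$, add $K$ to $\R_j$. We say that $K$ is \emph{learned on level $j$}.
\end{enumerate}
The procedure $\All_j(S)$, for $0\le j\le m$, repeatedly chooses $\mu\in\langle U_j\rangle$ and calls $\Ex_{j+1}(S/\mu)$. Once the result is $(\mathrm{false},K)$, it chooses $K'$ with $K\subseteq K'\subseteq S$ and returns $(\mathrm{false},K')$. It may instead stop and return true, provided that the clauses of $S$, restricted to the blocks from $U_j$ onwards, form a true QCNF.

A \emph{run} on a false QCNF $\Phi$ is an execution of $\All_0(\Phi)$ that returns false. We regard the return of $\Ex_{j+1}$, the return of $\All_j$ and the insertion into $\R_j$ as a single moment. At any other time the run may \emph{delete} members of $\R_1,\ldots,\R_m$. It may also \emph{restart}, that is, abandon all active calls and call $\All_0(\Phi)$ again with the current families. The \emph{size} of a run is its number of calls.
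\end{definition}

The size of a run is at least the number of times a set is learned.

\begin{definition}[kinds of runs]
A run is \emph{with reuse} if it never deletes. It is \emph{without reuse} if it empties $\R_j$ at the start of each call of $\Ex_j$, for $j\in[m]$, and deletes nothing else. A run is \emph{strict} if it always chooses an inclusion-minimal covered set $K$ in item~1, the set $S'=S/\alpha$ in item~3, and $K'=K$ in $\All_j$.
\end{definition}

Executions of the core procedure of~\cite{BB26} are runs without reuse in which every call that returns false blames its whole input $S$. The implementation, which has one incremental SAT solver per block~\cite{RT15}, corresponds to runs with reuse. Universal blocks pass on all unsatisfied clauses, as in \cite[Definition~9]{BB26}; this is the assignment $b_{\max}$ of~\cite{RT15}. Strict runs also use the assignment $b_{\min}$ of~\cite{RT15}, and their SAT solver reports no superfluous failed assumptions.

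We have left out the refinement clauses of universal blocks, which only restrict the choice of $\mu$. This makes our lower bounds stronger. It does not affect our upper bounds, because in the runs that we construct no call returns true, so no such clause is ever created.

\section{From runs to \RR{} and back}\label{sec:translate}

We first check that \RRNP{} simulates all runs.

\begin{proposition}\label{prop:runtoproof}
A run of size $s$ on $\Phi$ yields a refutation of $\Phi$ with at most $s$ steps, which is tree-like if the run is without reuse. Moreover, every set learned on level $j$ contains a $j$-line.
\end{proposition}
\begin{proof}
By induction on time we associate a $j$-line $P(M)\subseteq M$ with each member $M$ of $\R_j$. The members of $\R_{m+1}$ are axioms. Suppose that a call $\Ex_j(S/\mu)$ returns $(\mathrm{false},K)$. Let $P$ be the union of the lines $P(M)$ over all $M\in\R_j$ with $M\subseteq K$. For each $\alpha\in\langle X_j\rangle$ one such $M$ lies in $K/\alpha$, and then $P(M)\subseteq P/\alpha$. This is condition (i). Condition (ii) holds as $P\subseteq K\subseteq S/\mu$. So one step derives a $(j-1)$-line inside the set that $\All_{j-1}$ returns. The last return gives a $0$-line.

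Without reuse, a learned set is used only by the call that learned it, and that call returns at most once.
\end{proof}

For tree-like refutations the converse holds as well.

\begin{proposition}\label{prop:prooftorun}
If $\Phi$ has a tree-like refutation with $s$ steps, then it has a strict run without reuse of size at most $2s$.
\end{proposition}
\begin{proof}
Let $P$ be a $(j-1)$-line of the refutation, and let $S\supseteq P$. We show by downward induction on $j$ that $\All_{j-1}(S)$ can return false with a subset of $P$, using at most two calls per step in the derivation of $P$.

Choose $\mu$ as in (ii) and call $\Ex_j(S_0)$, where $S_0:=S/\mu\supseteq P$. If $j=m+1$, then $\R_j$ covers $P$ by (i). Otherwise $\R_j$ starts empty. As long as it does not cover $S_0$, choose $\alpha$ such that $S_0/\alpha$ contains no member of $\R_j$. By (i), $S_0/\alpha$ contains a premise $P_h$. By induction we can learn a subset of $P_h$, so $P_h$ is not selected again. In the end $\R_j$ covers $S_0$. Since all its members are subsets of $P$, it also covers $P$. In both cases we return a minimal covered subset of $P$.
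\end{proof}

\begin{corollary}\label{cor:upper}
Every false QCNF $\Phi$ with $m$ alternations has a strict run without reuse of size at most $2N(\Phi)^m$. If $\Phi$ has at most four quantifier blocks, then it has a strict run with reuse of size at most $2N(\Phi)$.
\end{corollary}
\begin{proof}
Let $N_j$ be the number of $j$-lines in a shortest refutation. Its tree unfolding has at most
\[
1+N_1+N_1N_2+\ldots+N_1\cdots N_m\ \le\ \prod_{j=1}^m(1+N_j)\ \le\ N(\Phi)^m
\]
steps. With at most four blocks we have $m\le1$. The run from Proposition~\ref{prop:prooftorun} calls $\Ex_1$ only once, so in this case it deletes nothing.
\end{proof}

The proof of Proposition~\ref{prop:prooftorun} needs that all members of $\R_j$ are subsets of $P$. With reuse, $\R_j$ may cover $S_0$ without covering $P$. Our lower bounds show that this obstacle cannot be avoided.

\section{Lower bounds with and without reuse}\label{sec:reuse}

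Both of our main families are obtained from propositional formulas in the following way.

\begin{definition}
Let $G$ be a CNF over $X_1\cup\ldots\cup X_m$. The QCNF $Q(G)$ has the prefix $\exists X_1\forall u_1\ldots\exists X_m\forall u_m\exists\{t_C:C\in G\}$. For each $C\in G$ it contains the \emph{long clause} $C\vee u_1\vee\ldots\vee u_m\vee t_C$ and the unit clause $(\bar t_C)$.
\end{definition}

We represent a set of clauses of $Q(G)$ by the set of all $C\in G$ whose long clause it contains. In the refutations that we construct, a long clause is always accompanied by its unit clause. Thus one step derives the $m$-line $\{C\}$. If $C$ has no variables to the right of $X_j$, then $\{C\}$ covers itself on the blocks $X_{j+1},\ldots,X_m$, and $m-j$ further steps derive it as a $j$-line. Condition (ii) always holds, since universal variables occur only positively.

The next lemma collects what we need to know about runs in this representation.

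\begin{lemma}\label{lem:QG}
Suppose that a run on $Q(G)$ learns $K$ on level $j$.
\begin{enumerate}
\item[(a)] We have $K/\gamma\neq\emptyset$ for all $\gamma\in\langle X_{j+1}\cup\ldots\cup X_m\rangle$. In particular, $K\neq\emptyset$.
\item[(b)] If $j<m$, then $\R_{j+1}$ covers $K$ at this moment. In a strict run it covers no proper subset of $K$.
\item[(c)] There is some $\alpha\in\langle X_1\cup\ldots\cup X_j\rangle$ such that, just before $K$ is learned, no member of $\R_j$ is a subset of $G/\alpha$. In a strict run we also have $K\subseteq G/\alpha$.
\item[(d)] If the run is strict and $K$ contains a clause $C$ over $X_1\cup\ldots\cup X_j$, then $K=\{C\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $\gamma$ by setting all $t_C$ to $0$, and use Proposition~\ref{prop:runtoproof} and Lemma~\ref{lem:sound}.

(b) The learned set contains a covered set, and covering is preserved when we omit the unit clauses everywhere. Now let the run be strict. A set learned on level $m$ is a pair, consisting of a long clause and its unit clause. A set learned on level $j<m$ is the union of the members of $\R_{j+1}$ that it contains, because this union is covered as well. By induction, all learned sets are unions of pairs. For such sets, omitting the unit clauses changes neither inclusion nor covering, so minimality carries over.

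(c) Let $S'$ be the set passed to the call $\All_j$ that returned $K$, and let $\alpha$ consist of the current assignments of the active calls $\Ex_1,\ldots,\Ex_j$. By (a), $S'$ contains a long clause, so the active calls have set $u_1,\ldots,u_{j-1}$ to $0$. Hence $S'$ contains all unit clauses and the long clauses of $G/\alpha$. In a strict run it contains nothing else. When $S'$ was chosen, it contained no member of $\R_j$, and nothing has been added to $\R_j$ since then.

(d) For $j=m$ we have seen this in (b). For $j<m$, the clause $C$ lies in a member of $\R_{j+1}$, which is $\{C\}$ by downward induction. As $C$ has no variable from $X_{j+1}$, the family $\R_{j+1}$ covers $\{C\}$. Minimality gives $K=\{C\}$.
\end{proof}

Our first family states that a CNF $H$ is satisfied and that one of its clauses is falsified. This contradiction is easy to derive clause by clause. However, $H$ consists of two halves, each of which is unsatisfiable for a reason that involves $n$ variables of the first block.

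\begin{definition}
For $c\in\{1,2\}$ let $H_c$ consist of the clauses
\[
A_{c,i,b}:=(x_{c,i}\neq b)\vee y_{c,i}\quad(i\in[n],\ b\in\{0,1\})\qquad\text{and}\qquad B_c:=\bar y_{c,1}\vee\ldots\vee\bar y_{c,n},
\]
and let $H:=H_1\cup H_2$. The CNF $G$ consists of $H$, the \emph{start clause} $\bigvee_{C\in H}s_C$, and the \emph{links} $\bar s_C\vee\bar\ell$ for all $C\in H$ and $\ell\in C$. The variables $x_{c,i}$ and $s_C$ form $X_1$, and the variables $y_{c,i}$ form $X_2$. We set $\Trap_n:=Q(G)$.
\end{definition}

\begin{theorem}\label{thm:trap}
The QCNF $\Trap_n$ has five quantifier blocks and size $\mathcal{O}(n)$. It has tree-like refutations of size $\mathcal{O}(n)$ in \RR{} and in level-ordered Q-resolution, and a strict run without reuse of size $\mathcal{O}(n)$. Every run with reuse has size at least $2^n$, even with restarts.
\end{theorem}
\begin{proof}
For the upper bounds, derive the $2$-line $\{C\}$ for each $C\in G$. Each $C\in H$, together with its links for the literals over $X_2$, gives a $1$-line whose literals over $X_1$ form the clause $\bar s_C\vee C|_{X_1}$. The remaining links and the start clause give singleton $1$-lines. Resolving with these links yields $\bar s_C$ for all $C\in H$, which contradicts the start clause.

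This refutation is tree-like, and it has $\mathcal{O}(n)$ steps and $\mathcal{O}(n)$ resolution inferences in total. The same inferences form a tree-like level-ordered Q-resolution refutation: we resolve over the $t_C$, reduce $u_2$, resolve over $X_2$, reduce $u_1$ and resolve over $X_1$. The run without reuse comes from Proposition~\ref{prop:prooftorun}.

Now consider a run with reuse. We claim that there is some $C\in H$ such that $\{C\}$ is never learned on level $2$. Otherwise let $\{C\}$, with $C\in H_c$, be the last of these singletons to be learned for the first time. Just before this moment, $\R_2$ contains $\{C'\}$ for all $C'\in H_{3-c}$. Since $H_{3-c}$ is unsatisfiable, $G/\alpha$ contains one of these sets for every $\alpha\in\langle X_1\cup X_2\rangle$. This contradicts Lemma~\ref{lem:QG}(c).

Fix such a clause $C$, by symmetry in $H_1$. For $\xi\in\{0,1\}^n$ let $\alpha_\xi\in\langle X_1\rangle$ falsify $C|_{X_1}$, set $s_C$ to $1$ and all other $s_{C'}$ to $0$, and set $x_{2,i}$ to $\xi_i$ for all $i$. At the end of the run $\R_1$ covers $G$, so some learned set $K_\xi$ is contained in $G/\alpha_\xi$. We show that
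\begin{equation}\label{eq:wide}
A_{2,i,\xi_i}\in K_\xi\qquad\text{for all }i\in[n].
\end{equation}
Let $\gamma\in\langle X_2\rangle$ falsify $C|_{X_2}$, set $y_{2,i}$ to $0$, and set all remaining variables to $1$. The only clauses of $G$ falsified by $\alpha_\xi\cup\gamma$ are $C$ and $A_{2,i,\xi_i}$. By Lemma~\ref{lem:QG}(b), $K_\xi/\gamma$ contains a set learned on level $2$. This set is not empty by Lemma~\ref{lem:QG}(a), and it is not $\{C\}$. Hence it contains $A_{2,i,\xi_i}$, which proves \eqref{eq:wide}.

For $\xi'\neq\xi$, the assignment $\alpha_{\xi'}$ satisfies one of the clauses in \eqref{eq:wide}. Thus the $2^n$ sets $K_\xi$ are pairwise different.
\end{proof}

By Corollary~\ref{cor:upper}, the number of blocks in Theorem~\ref{thm:trap} is optimal.

\begin{remark}
The \emph{strong UNSAT refinement} of CAQE~\cite{RT15,Ten17} applies when the part of some other clause to the right of the current block is contained in that of a blamed clause. The private variables $t_C$ exclude this in $Q(G)$. Hence this optimisation affects neither Theorem~\ref{thm:trap} nor Theorem~\ref{thm:tower} below. Our bounds do not cover preprocessing, which would simplify $Q(G)$.
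\end{remark}

Giving up reuse does not help in general, since the refutations then become tree-like. Let $\Chain_m$ have the prefix $\exists x_1\forall u_1\exists e_1,x_2\forall u_2\ldots\exists e_{m-1},x_m\forall u_m\exists e_m$, the unit clause $(\bar e_m)$, and the clauses
\[
C_{j,b}:=\bar e_{j-1}\vee(x_j\neq b)\vee(u_j\neq b)\vee e_j\qquad(j\in[m],\ b\in\{0,1\}),
\]
where the literal $\bar e_0$ is omitted.

\begin{proposition}\label{prop:chain}
$\Chain_m$ has a strict run with reuse of size $\mathcal{O}(m^2)$. Every run without reuse has size at least $2^m$.
\end{proposition}
\begin{proof}
Let $F_j$ consist of $(\bar e_m)$ and all $C_{i,b}$ with $i\ge j$.

For the upper bound we let $\Ex_j$ pass on only sets of the form $\{C_{i,b}\}\cup F_{j+1}$ with $i\le j$. The call $\All_j$ leaves such a set unchanged by choosing $u_j=b$. For $j=1$, and for the input $\{C_{j-1,b}\}\cup F_j$, every assignment of $X_j$ gives a set of this form. For the input $\{C_{i,b}\}\cup F_j$ with $i<j-1$ we choose $e_{j-1}=0$. The resulting set is contained in the result of every other assignment, so it can be chosen whenever any set can. All calls for the last block return false, and hence so do all other calls. With reuse, no set is passed to $\All_j$ twice. So there are at most $2j$ calls of $\All_j$ for each $j\in[m]$, and $\mathcal{O}(m^2)$ calls in total.

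For the lower bound, Proposition~\ref{prop:runtoproof} lets us consider a tree-like refutation. Call a $j$-line \emph{inner} if it is a subset of $F_j$. The $0$-line is inner. Let $P$ be an inner $(j-1)$-line with $j\in[m]$, and let $b\in\{0,1\}$. Condition (i) for $e_{j-1}=1$ and $x_j=b$ gives a premise inside $\{C_{j,b}\}\cup F_{j+1}$. This premise contains $C_{j,b}$, by Lemma~\ref{lem:sound} for $e_j=\ldots=e_m=0$. So $P$ has two different inner premises, and the tree contains at least $2^m$ steps that derive $m$-lines.
\end{proof}

\begin{corollary}
With failed assumptions, CAQE with reuse and CAQE without reuse are incomparable. Both are exponentially weaker than \RRNP.
\end{corollary}

\section{A tight lower bound for strict runs with arbitrary deletions}\label{sec:deletion}

The formulas $\Trap_n$ are easy if we delete everything, and $\Chain_m$ is easy if we delete nothing. We now construct formulas that are hard for strict runs whatever they delete.

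The idea is as follows. On each level, the useful learned sets come in $4w$ types. Learning such a set requires that certain sets are present on the next level. For any four types, the required sets can never be present all at once. In fact, at every moment a required set of \emph{each} type is missing. So learning four types on one level forces the run to learn all $4w$ types on the next, and the work grows by a factor of $w$ per level.

Fix $m\ge1$ and $w\ge2$. We call the elements of $[4w]$ \emph{types}. Let $L:=\lceil41\ln(4w)\rceil$, and fix colourings
\[
\chi_1,\ldots,\chi_L:[4w]\to\{1,2\}\times\{0,1\}
\]
such that any four types receive four different colours under some $\chi_q$. This is a perfect hash family (cf.~\cite{FK84}). It exists because a random colouring is injective on four given types with probability $3/32$, and $(4w)^4(29/32)^L<1$. In particular, any two types differ under some $\chi_q$. Finally, let $n:=\lceil\log_2(2Lw^m+2)\rceil$.

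\begin{definition}\label{def:tower}
For $j\in[m]$, the block $X_j$ contains a variable $z^j$ and $2L$ \emph{words} $x^j_{q,h}=(x^j_{q,h,1},\ldots,x^j_{q,h,n})$, where $q\in[L]$ and $h\in\{1,2\}$. It also contains the variables $y^j_{g,h,i}$ and the selectors of level $j$ introduced below. For a type $\theta$ let
\[
D^j_\theta:=z^j\vee\bigvee_{q\in[L]}\ \bigvee_{i\in[n]}(x^j_{q,h_q,i}\neq b_q),\qquad\text{where }(h_q,b_q)=\chi_q(\theta).
\]

\emph{Targets.} The targets of level $1$ are the clauses $D^1_\theta$, and $D^1_\theta$ has type $\theta$. On each level $2\le j\le m$ there is a \emph{gadget} for every triple $g=(\eta,q,c)\in[4w]\times[L]\times\{1,2\}$. It consists of the following targets, all of type $\eta$:
\begin{align*}
A^j_{g,h,i,b}&:=D^j_\eta\vee(x^{j-1}_{q,h,i}\neq b)\vee y^j_{g,h,i}\qquad(h\in\{1,2\},\ i\in[n],\ b\in\{0,1\}),\\
B^j_g&:=D^j_\eta\vee\bigvee_{h,i}\bar y^j_{g,h,i}.
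\end{align*}

\emph{Required targets.} For $j<m$ and a type $\theta$, the set $\Pi_j(\theta)$ contains, for every $g=(\eta,q,c)$, the target $B^{j+1}_g$ and the $n$ targets $A^{j+1}_{g,h,i,b}$ with $(h,b)=\chi_q(\theta)$. We put $\Pi_m(\theta):=\emptyset$.

\emph{Clauses.} Let $\Lambda$ be a target of level $j$ and type $\theta$. It has a \emph{selector} $s_\Lambda\in X_j$. Write $\Lambda|_{X_j}=\ell_1\vee\ldots\vee\ell_p$ with $\ell_p=z^j$. The \emph{main clause} and the \emph{links} of $\Lambda$ are
\[
M_\Lambda:=\Lambda\vee\bigvee_{\Lambda'\in\Pi_j(\theta)}s_{\Lambda'}\qquad\text{and}\qquad\bar s_\Lambda\vee\ell_1\vee\ldots\vee\ell_{a-1}\vee\bar\ell_a\quad(a\in[p]).
\]
We say that these clauses have level $j$. The CNF $G$ consists of all main clauses, all links, and the \emph{start clause}, which is the disjunction of the selectors of level $1$. We set $\Tower_{m,w}:=Q(G)$.
\end{definition}

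For a target $\Lambda$ of level $j$ and type $\theta$ we define recursively
\[
P_\Lambda:=\{M_\Lambda\}\cup\bigcup_{\Lambda'\in\Pi_j(\theta)}\bigl(P_{\Lambda'}\cup\{\text{links of }\Lambda'\}\bigr).
\]
Every literal over $X_j$ of a target in $\Pi_j(\theta)$ belongs to $D^j_\theta$. Therefore
\begin{equation}\label{eq:literals}
\text{the literals over $X_1\cup\ldots\cup X_j$ that occur in $P_\Lambda$ are exactly those of $\Lambda$.}
\end{equation}
For $j<m$, let $\mathcal{F}_\Lambda$ be the family that consists of $\{M_\Lambda\}$, the sets $P_{\Lambda'}$ for $\Lambda'\in\Pi_j(\theta)$, and the singletons of the links of these $\Lambda'$. Its union is $P_\Lambda$.

\begin{lemma}\label{lem:short}
For every target $\Lambda$ of level $j<m$, the family $\mathcal{F}_\Lambda$ covers $P_\Lambda$ on $X_{j+1}$. Moreover, $\Tower_{m,w}$ has a \RR{} refutation with $\mathcal{O}(m^4w\log^4w)$ steps. The formula and the refutation have size polynomial in $m$ and $w$.
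\end{lemma}
\begin{proof}
By \eqref{eq:literals}, the literals of $P_{\Lambda'}$ over $X_{j+1}$ form the clause $\Lambda'|_{X_{j+1}}$. Resolving it with the links of $\Lambda'$, from the last to the first, gives $\bar s_{\Lambda'}$. These unit clauses contradict $M_\Lambda|_{X_{j+1}}$, which proves the first claim.

On level $m$ we have $P_\Lambda=\{M_\Lambda\}$. On a level $j<m$, the clause $M_\Lambda$ and the links in $\mathcal{F}_\Lambda$ have no variables to the right of $X_{j+1}$, so their singletons are $(j+1)$-lines. By downward induction, $P_\Lambda$ is a $j$-line for every target of level $j$. The same argument, with the start clause in place of $M_\Lambda$, gives a $0$-line.

There are $\mathcal{O}(mwLn)$ targets with $\mathcal{O}(Ln)$ links each, and each singleton takes at most $m$ steps. The total is $\mathcal{O}(m^2wL^2n^2)$, where $L=\mathcal{O}(\log w)$ and $n=\mathcal{O}(m\log w)$. Each resolution refutation used has size linear in its number of premises.
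\end{proof}

We turn to the lower bound. The gadgets $(\eta,q,1)$ and $(\eta,q,2)$ block each other in the same way as the two halves of $H$ in $\Trap_n$.

\begin{lemma}\label{lem:exclusion}
Consider a strict run on $\Tower_{m,w}$, a level $j\ge2$, a type $\eta$ and $q\in[L]$. At every moment, one of the gadgets $(\eta,q,1)$ and $(\eta,q,2)$ of level $j$ has a target $\Lambda$ with $P_\Lambda\notin\R_j$.
\end{lemma}
\begin{proof}
This holds initially. It can only be violated when $P_\Lambda$ is learned for a target $\Lambda$ of one of the two gadgets. Let $\alpha$ be the assignment from Lemma~\ref{lem:QG}(c) for that moment. Since $P_\Lambda\subseteq G/\alpha$, it falsifies $\Lambda$ and hence $D^j_\eta$. Then it also falsifies a target $\Lambda^*$ of the other gadget $g$. Indeed, if all $y^j_{g,h,i}$ are true, it falsifies $B^j_g$. If some $y^j_{g,h,i}$ is false, it falsifies $A^j_{g,h,i,b}$ for $b=\alpha(x^{j-1}_{q,h,i})$. By \eqref{eq:literals} we have $P_{\Lambda^*}\subseteq G/\alpha$, so $P_{\Lambda^*}\notin\R_j$.
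\end{proof}

A run is not obliged to learn the sets $P_\Lambda$. It can also use a complete gadget to refute the current values of some words. Next we show that a short run does this for too few values to avoid the sets $P_\Lambda$.

Fix a strict run on $\Tower_{m,w}$ of size less than $w^m$. A set $K$ learned on level $j$ \emph{pins} $\xi\in\{0,1\}^n$ if, for some $q$ and $h$, all $n$ literals $(x^j_{q,h,i}\neq\xi_i)$ occur in $K$. By Lemma~\ref{lem:QG}(c), $K$ has no complementary literals over $X_j$, so it pins at most $2L$ vectors. As $2^n\ge2Lw^m+2$, we can fix a vector $\xi\notin\{0^n,1^n\}$ that no learned set pins.

For a type $\theta$ we define a partial assignment $\tau^j_\theta$ of $X_j$. It sets $z^j$ to $0$. For each $q$, with $(h,b)=\chi_q(\theta)$, it sets the word $x^j_{q,h}$ to $b^n$ and the word $x^j_{q,3-h}$ to $\xi$. This assignment falsifies $D^j_\theta$. It satisfies $D^j_\eta$ for all $\eta\neq\theta$, because $\eta$ and $\theta$ differ under some $\chi_q$ and $\xi$ is not constant.

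We call $K\subseteq G$ \emph{$(j,\theta)$-regular} if it consists of main clauses of levels at least $j$ and links of levels greater than $j$, and $\tau^j_\theta$ satisfies none of its clauses. The main clauses of level $j$ in such a set all belong to targets of type $\theta$. By \eqref{eq:literals}, $P_\Lambda$ is $(j,\theta)$-regular for every target $\Lambda$ of level $j$ and type $\theta$.

\begin{lemma}\label{lem:rigid}
Whenever the fixed run learns a $(j,\theta)$-regular set $K$ on level $j$, we have $K=P_\Lambda$ for a target $\Lambda$ of level $j$ and type $\theta$. At that moment, $P_{\Lambda'}\in\R_{j+1}$ for all $\Lambda'\in\Pi_j(\theta)$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. For $j=m$, the set $K$ is a singleton by Lemma~\ref{lem:QG}(a) and (d). By regularity it is $\{M_\Lambda\}=P_\Lambda$ for a target $\Lambda$ of type $\theta$.

Let $j<m$. By Lemma~\ref{lem:QG}(b), for each $\alpha\in\langle X_{j+1}\rangle$ there is a set $K_\alpha\in\R_{j+1}$ with $K_\alpha\subseteq K/\alpha$. We apply this to three kinds of assignments. Let $\gamma\in\langle X_{j+2}\cup\ldots\cup X_m\rangle$ set all $z$-variables to $1$ and all selectors to $0$. It satisfies all main clauses and links of levels at least $j+2$. By Lemma~\ref{lem:QG}(a), $K_\alpha$ contains a clause that is not satisfied by $\alpha\cup\gamma$.

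\emph{The main clause.} Let $\alpha$ set $z^{j+1}$ to $1$ and all selectors to $0$. The only clauses of $K$ that $\alpha\cup\gamma$ can leave unsatisfied are main clauses of level $j$. So $K_\alpha$ contains $M_\Lambda$ for some target $\Lambda$ of level $j$ and type $\theta$. By Lemma~\ref{lem:QG}(d) we get $K_\alpha=\{M_\Lambda\}$.

\emph{The links.} Let $E$ be a link of a target $\Lambda'\in\Pi_j(\theta)$. Let $\alpha$ falsify $E$, set $z^{j+1}$ to $1$, and make $s_{\Lambda'}$ the only true selector. This is possible because $z^{j+1}$ does not occur positively in any link. Then $\alpha$ satisfies all main clauses of level $j$ in $K$, since they contain $s_{\Lambda'}$. It satisfies all main clauses of level $j+1$. It also satisfies all links of level $j+1$ other than $E$, since any two links of $\Lambda'$ contain complementary literals. Hence $E\in K_\alpha$, and $K_\alpha=\{E\}$ by Lemma~\ref{lem:QG}(d).

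\emph{The required targets.} Let $\Lambda'\in\Pi_j(\theta)$ belong to the gadget $g_0$, and let $\eta$ be its type. Let $\alpha$ extend $\tau^{j+1}_\eta$ and make $s_{\Lambda'}$ the only true selector. It sets all $y$-variables to $1$, with the following exceptions.
\begin{itemize}
\item If $\Lambda'=A^{j+1}_{g_0,h,i,b}$, we set $y^{j+1}_{g_0,h,i}$ to $0$.
\item For each gadget $g=(\eta,q,c)\neq g_0$, let $h$ be such that $\tau^j_\theta$ sets $x^j_{q,h}$ to $\xi$. As $K$ does not pin $\xi$, there is an $i$ such that the literal $(x^j_{q,h,i}\neq\xi_i)$ does not occur in $K$. We set $y^{j+1}_{g,h,i}$ to $0$ for one such $i$.
\end{itemize}
Then $\tau^j_\theta\cup\alpha$ falsifies exactly one target in each gadget of level $j+1$ and type $\eta$. In $g_0$ this is $\Lambda'$. In every other gadget it is the target $A^{j+1}_{g,h,i,\xi_i}$ just chosen, whose main clause is not in $K$.

The assignment $\alpha$ satisfies all main clauses of level $j$ in $K$. It satisfies all links of level $j+1$, because it falsifies $\Lambda'|_{X_{j+1}}$. Hence $K_\alpha$ is $(j+1,\eta)$-regular. By induction, $K_\alpha=P_{\Lambda''}$ for a target $\Lambda''$ of level $j+1$ and type $\eta$. The clause $M_{\Lambda''}$ lies in $K/\alpha$, so $\tau^j_\theta\cup\alpha$ falsifies $\Lambda''$. By the previous paragraph, $\Lambda''=\Lambda'$.

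We have shown that every member of $\mathcal{F}_\Lambda$ belongs to $\R_{j+1}$ and is a subset of $K$. So $P_\Lambda\subseteq K$, and $\R_{j+1}$ covers $P_\Lambda$ by Lemma~\ref{lem:short}. The minimality in Lemma~\ref{lem:QG}(b) gives $K=P_\Lambda$.
\end{proof}

\begin{theorem}\label{thm:tower}
For all $m\ge1$ and $w\ge2$, the QCNF $\Tower_{m,w}$ has $m$ alternations and a \RR{} refutation with $\mathcal{O}(m^4w\log^4w)$ steps. Every strict run on it, with arbitrary deletions and restarts, has size at least $w^m$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:short}. Suppose that there is a strict run of size less than $w^m$, so that Lemma~\ref{lem:rigid} applies. A \emph{$(j,\theta)$-event} is a moment at which the run learns $P_\Lambda$ on level $j$, for a target $\Lambda$ of level $j$ and type $\theta$. A time interval is \emph{$j$-complete} if it contains a $(j,\theta)$-event for every type $\theta$.

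The whole run is $1$-complete. To see this, let $\alpha\in\langle X_1\rangle$ extend $\tau^1_\theta$ and make the selector of $D^1_\theta$ the only true one. It satisfies the start clause and all links of level $1$. At the end of the run, some member of $\R_1$ is a subset of $G/\alpha$. This set is $(1,\theta)$-regular, so it was learned in a $(1,\theta)$-event by Lemma~\ref{lem:rigid}.

Next we show that for $j<m$ every $j$-complete interval contains $w$ disjoint $(j+1)$-complete intervals. Select one $(j,\theta)$-event in the interval for each type. Order these $4w$ events by time and split them into $w$ consecutive groups of four. Let $I$ be the interval from the first to the last event of one group. Choose $q$ such that $\chi_q$ gives different colours to the four types of this group.

Let $\eta$ be any type. All four colours occur, so each target $\Lambda'$ of the gadgets $(\eta,q,1)$ and $(\eta,q,2)$ of level $j+1$ lies in $\Pi_j(\theta)$ for one of the four types $\theta$. By Lemma~\ref{lem:rigid}, each of these sets $P_{\Lambda'}$ is in $\R_{j+1}$ at one of the four events. By Lemma~\ref{lem:exclusion}, one of them is missing at the first event. It is therefore learned during $I$, which is a $(j+1,\eta)$-event. Thus $I$ is $(j+1)$-complete.

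By induction the run contains $w^{m-1}$ disjoint $m$-complete intervals, and at least $4w$ sets are learned in each of them. This contradicts the assumed size.
\end{proof}

Together with Corollary~\ref{cor:upper} this determines the worst-case overhead of strict runs.

\begin{corollary}\label{cor:tower}
Consider strict runs with arbitrary deletions and restarts.
\begin{enumerate}
\item Fix $m\ge1$. Every false QCNF $\Phi$ with $m$ alternations has such a run of size at most $2N(\Phi)^m$. There is a family with $m$ alternations and $N(\Phi)\to\infty$ that requires size $N(\Phi)^{m-o(1)}$.
\item The QCNFs $\Tower_{m,2}$ have \RR{} refutations of size polynomial in $m$, but require such runs of size at least $2^m$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\Phi=\Tower_{m,w}$ with fixed $m$ we have $N(\Phi)\le w^{1+o(1)}$, and $N(\Phi)\ge w/2$ because $2N(\Phi)^m\ge w^m$. This gives the first claim. The second is Theorem~\ref{thm:tower} and Lemma~\ref{lem:short} for $w=2$.
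\end{proof}

\section{CAQE vs \RR: closing the gap}\label{sec:drop}

In a run with \emph{clause dropping}, the call $\All_j(S)$ may pass any subset of $S/\mu$ to $\Ex_{j+1}$. B\"ohm and Beyersdorff exclude this from the core procedure, viewing it as a kind of failed assumptions (see the footnote to \cite[Definition~9]{BB26}). There is a difference in timing, though. Failed assumptions discard clauses after a call. Dropping discards them beforehand, and thereby deactivates the refinement clauses that would end the call too early.

\begin{theorem}\label{thm:drop}
For every false QCNF $\Phi$, the least size of a run with reuse and clause dropping lies between $N(\Phi)$ and $2N(\Phi)$. The upper bound needs no restarts.
\end{theorem}
\begin{proof}
The proof of Proposition~\ref{prop:runtoproof} only uses that the input of $\Ex_j$ is a subset of $S/\mu$. This gives the lower bound.

For the upper bound take a shortest refutation. To \emph{process} a $(j-1)$-line $P$ in a call $\All_{j-1}(S)$ with $S\supseteq P$, we choose $\mu$ as in (ii) and call $\Ex_j(P)$. If $j=m+1$, this call returns false by (i). Otherwise, as long as $\R_j$ does not cover $P$, we choose $\alpha$ such that $P/\alpha$ contains no member of $\R_j$. By (i), $P/\alpha$ contains a premise $P_h$, which we process in the call $\All_j(P/\alpha)$. Finally $\Ex_j(P)$ returns a subset of $P$, which $\All_{j-1}$ hands on unchanged.

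Once a $j$-line $P_h$ has been processed, one of its subsets stays in $\R_j$ for the rest of the run. So $P_h$ is never selected again. Starting with the $0$-line, we process each derived line at most once, at the cost of two calls.
\end{proof}

By Theorem~\ref{thm:trap}, adding clause dropping to CAQE with failed assumptions and reuse therefore gives an exponential speed-up.

\section{Conclusion}\label{sec:concl}

We have determined how far the separation of CAQE from \RR{} in~\cite{BB26} extends beyond the core procedure, with SAT calls counted as single steps. With failed assumptions and reuse it disappears for up to four quantifier blocks, and it is exponential from five blocks onwards. Without reuse the gap is polynomial for bounded alternation and exponential in general. For strict runs, choosing which refinement clauses to keep does not improve the worst-case exponent at all.

For solver design, these results mean that a stored refinement clause can cost more than memory: it can prevent a better one from being found. Theorem~\ref{thm:drop} shows that it suffices, in principle, to deactivate such clauses temporarily. Whether there are good heuristics for this is an experimental question.

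Two theoretical questions remain. Theorem~\ref{thm:tower}, unlike Theorem~\ref{thm:trap}, uses strictness, and we do not know whether non-strict runs with deletions simulate \RRNP{} for unbounded alternation. It is also open whether a similar effect occurs in the presence of expansion refinement.

\end{document}
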